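# A Sharp Computational Threshold for Linear Adversarial Metric Learning from Labeled Pairs under General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for adversarial metric learning concern a loss that is NP-hard to evaluate in general. They leave open how much robustness an efficient learner can deliver. We settle this question for bounded data and norm-bounded linear (Mahalanobis) metrics, in the worst case over attack norms and distributions of labeled pairs. The answer is the fraction $\kappa_*=(1+\sqrt5)/4\approx0.809$ of the attack radius.

For every efficiently computable norm and every convex, nonincreasing, Lipschitz loss, we give a polynomial-time learner whose expected risk at $\kappa_*$ times the radius is within $O(n^{-1/2})$ of the best metric's risk at the full radius. Its output need not be a Mahalanobis metric. For every larger fraction, unless NP = RP, no efficient learner of any kind noticeably beats random guessing under a mixed $(1,\infty)$-norm attack, even when a perfectly robust metric with constant margin exists. The same hardness holds at some fraction below one for each $\ell_r$ attack with $r>2$. When pairs instead consist of two independent class-labeled points, the full radius is attainable efficiently, with error at most three times the optimal hinge risk plus any prescribed tolerance.

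## 1 Introduction

Adversarial metric learning seeks a distance that keeps similar pairs close and dissimilar pairs apart when both members of a pair are perturbed. Wen et al. (2023) proved generalization bounds for this problem under $\ell_r$ perturbations. Their bounds show that a metric with small adversarial training risk has small adversarial test risk. They do not show how to find such a metric.

Two obstacles arise already for linear models. First, attacking a similar pair means maximizing a convex quadratic function over a norm ball. Over general polytopes this problem has no constant-factor approximation unless P = NP [Brieden, 2002], so a learner cannot rely on approximating the attack. Second, the hardness of the attack does not imply the hardness of learning, since a learner may return a predictor of an entirely different form.

We overcome both obstacles and obtain bounds that meet. We compare a learner attacked at radius $\kappa\varepsilon$ with the best norm-bounded linear metric attacked at radius $\varepsilon$, on bounded data. Our contributions are the following.

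- **An efficient learner for every computable norm.** At $\kappa_*=(1+\sqrt5)/4$, expected excess risk $O(n^{-1/2})$ is attainable in polynomial time for convex, nonincreasing, Lipschitz losses (Theorem 1). The learner solves only convex problems and outputs a convex score that need not be quadratic.
- **A matching lower bound.** For each $\kappa>\kappa_*$, even weak learning under a $(1,\infty)$-norm attack is impossible in polynomial time unless NP = RP (Theorem 3). The learner's output is unrestricted, and the pair distribution is arbitrary but separable with constant margin. For each $r\in(2,\infty]$, the same holds for $\ell_r$ attacks at some $\kappa_r<1$ (Theorem 4).
- **The full radius for independent points.** In the sampling model of Wen et al. (2023), a pair consists of two independent class-labeled points. There $\kappa=1$ is attainable in polynomial time for every computable norm, with a factor three on the optimal risk (Theorem 2).

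| Benchmark | Reference | Attack norm | Polynomial time | Hardness |
|---|---|---|---|---|
| Halfspaces | Montasser et al. (2020) | any computable | $\kappa=1$, realizable | – |
| Quadratic thresholds | Awasthi et al. (2019) | $\ell_\infty$ | $\kappa=\Omega(1/\sqrt{\log d})$, realizable | proper learners |
| Linear and deep metrics | Wen et al. (2023) | $\ell_r$ | not addressed | not addressed |
| Linear metrics, arbitrary pairs | This paper | any computable | $\kappa=\kappa_*$ | all learners at $\kappa>\kappa_*$, for the $(1,\infty)$-norm |
| Linear metrics, independent points | This paper | any computable | $\kappa=1$, factor 3 in risk | – |

Table 1: Computational guarantees for adversarial learning. A proper learner must output a member of the benchmark class.

## 2 Related Work

**Adversarial Metric Learning.** Chen et al. (2018) train metrics on generated adversarial pairs. Wang et al. (2020) and Yang et al. (2020) learn Mahalanobis metrics with robustness certificates for nearest-neighbor rules. Wen et al. (2023) analyze the pairwise adversarial loss used here. Statistical questions in robust learning have since advanced further [Xiao et al., 2024; Hanneke and Shaeiri, 2026], but those results do not give an efficient learner for this loss.

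**Efficient Robust Learning.** The closest work is that of Awasthi et al. (2019), whose comparison of two radii we adopt (see also [Ashtiani et al., 2023]). They learn quadratic threshold functions under $\ell_\infty$ attacks through a semidefinite approximation of the attack, and they prove hardness for proper learners. Montasser et al. (2020) treat halfspaces, and Lange et al. (2026) study agnostic robust learning under distributional assumptions. Bubeck et al. (2019) and Degwekar et al. (2019) prove hardness for unrestricted learners on specially built tasks, under cryptographic assumptions. There are barriers to basing ordinary improper learning on NP-hardness [Applebaum et al., 2008]. Our reduction evaluates the predictor away from the training distribution, where an ordinary learner promises nothing.

**Borrowed Techniques.** Enlarging an acceptance region to balance two radii is related to the reduction of Tramèr (2022). Turning a failed certificate into a valid constraint follows the round-or-cut method [Carr et al., 2000]. Our anchors resemble the pivots of Ailon et al. (2008). The lower bound uses linear equations derived from Label Cover [Arora et al., 1997], randomization over cosets as in [Micciancio and Vadhan, 2003], and the collision form of a game [Dinur and Steurer, 2014]. It also uses a penalty that forces near-Boolean vectors, as in [Bhaskara and Vijayaraghavan, 2011], and a candidate-elimination argument modeled on Sivakumar (1999).

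## 3 Preliminaries

### 3.1 Notations

For a matrix $X$, the norm $\|X\|_{1,\infty}$ is the largest $\ell_1$-norm of a column. As an attack norm, it gives each group of features its own $\ell_1$ budget. For $M\succeq0$ we write $D_M(z)=z^TMz$. We set $\operatorname{sign}(0)=1$ and

$$\delta=\frac{\sqrt5-1}{2},\qquad\text{so that}\qquad \delta+\delta^2=1,\quad 2\kappa_*=1+\delta .$$

### 3.2 Adversarial Metric Learning

Labeled pairs $(x,x',\tau)\in\mathbb R^d\times\mathbb R^d\times\{\pm1\}$ are drawn independently from a distribution $\mathcal P$, where $\tau=1$ means "similar". Unless stated otherwise, $\mathcal P$ is arbitrary. This covers verification tasks in which test identities do not occur in training.

Let $\mathcal B$ be the ball of radius $\varepsilon$ in some norm, and let $\Theta=2\mathcal B$. Perturbing both points within $\kappa\mathcal B$ moves $z=x-x'$ within $\kappa\Theta$. A *score* $s(x,x')$ predicts "similar" when $s\le1$. Its adversarial risk at fraction $\kappa$ is

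$$\widetilde{\mathcal E}_\kappa(s)=\mathbb E\sup_{\theta,\theta'\in\kappa\mathcal B}\ell\big(\tau(1-s(x+\theta,x'+\theta'))\big).$$

Its adversarial error $\mathrm{err}_\kappa(s)$ is the probability that some such perturbation causes a wrong prediction. A function of $z$ is regarded as a score.

The loss $\ell\ge0$ is convex, nonincreasing and $\xi$-Lipschitz, with efficiently computable values and subgradients. If $\ell(0)\ge1$, as for the hinge loss, then $\mathrm{err}_\kappa\le\widetilde{\mathcal E}_\kappa$. The benchmark is

$$\mathrm{opt}=\min_{M\in\mathcal M}\widetilde{\mathcal E}_1(D_M),\qquad \mathcal M=\{M\succeq0:\operatorname{tr}M\le\Lambda^2\}.$$

Thus $M=W^TW$ with $\|W\|_F\le\Lambda$. We assume a known bound $\|z\|_2+\|\theta\|_2\le\rho$, valid almost surely for all $\theta\in\Theta$.

**Definition 1.** The distribution $\mathcal P$ is *$\gamma$-separable* if some $M\in\mathcal M$ almost surely satisfies $\tau(1-D_M(z+\theta))\ge\gamma$ for all $\theta\in\Theta$.

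We call the norm *computable* if it can be evaluated in polynomial time and $\mathcal B$ lies between two known Euclidean balls whose radii have polynomial bit length. The convex problems below can then be solved to exponentially small error in polynomial time [Grötschel et al., 1988]. Since the loss is Lipschitz, this adds an arbitrarily small term to our bounds, which we suppress. We also suppress the exponentially small error of sampling from a finite field with coin flips.

## 4 The Computational Threshold for Adversarial Metric Learning

### 4.1 An Efficient Learner

An attack $\theta$ increases $D_M(u)$ by a linear term $2u^TM\theta$ and a quadratic term $D_M(\theta)$. The linear term can be maximized efficiently. The maximum of the quadratic term is hard to compute, but it is a single number that does not depend on the data point. We therefore learn it as an extra parameter $G$. For $M\succeq0$ and $G\ge0$, define

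$$\Phi_{M,G}(u)=D_M(u)+\max\Big\{G,\ \max_{\theta\in\Theta}2u^TM\theta\Big\},$$

$$\Psi_{M,G}(z,\theta)=D_M(z-\theta)+\delta^2\big(G-D_M(\theta)\big),$$

$$s_{M,G}(z)=\min_{\theta\in\Theta}\Phi_{M,G}(z-\kappa_*\theta).$$

**Lemma 1.** *Let $z\in\mathbb R^d$ and $\theta\in\Theta$.*

1. *For all $M\succeq0$ and $G\ge0$, we have $\Psi_{M,G}(z,\theta)\le\Phi_{M,G}(z-2\kappa_*\theta)$.*
2. *If $G=\max_\Theta D_M$, then $\Phi_{M,G}(z)\le\max_{z+\Theta}D_M$ and $\Psi_{M,G}(z,\theta)\ge\min_{z+\Theta}D_M$.*

The learner writes $G=\rho^2g$ and runs projected subgradient descent on $(M,g)\in\mathcal M\times[0,\Lambda^2]$. It starts at zero and uses step size $\Lambda^2/(\xi\rho^2\sqrt n)$. On example $(z_t,\tau_t)$, it takes a step on the following function $L_t$.

- If $\tau_t=1$, set $L_t(M,g)=\ell(1-\Phi_{M,G}(z_t))$.
- If $\tau_t=-1$, find $\theta_t\in\Theta$ minimizing $\Phi_{M_t,G_t}(z_t-2\kappa_*\theta)$. Set $L_t(M,g)=\ell(\Psi_{M,G}(z_t,\theta_t)-1)$.

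It outputs $\hat s=s_{M_t,G_t}$ for a uniformly random $t\in[n]$.

**Theorem 1.** *In the setting of Section 3.2, for every computable norm, the score $\hat s$ can be trained and evaluated in polynomial time, and*

$$\mathbb E\,\widetilde{\mathcal E}_{\kappa_*}(\hat s)\le\mathrm{opt}+\frac{2\xi\Lambda^2\rho^2}{\sqrt n}.$$

Appendix A proves both statements.

**Remark 1.** The accepted differences form the set $\{\Phi\le1\}+\kappa_*\Theta$. When nonempty, it is the unit ball of a seminorm. The learned rule therefore still thresholds a translation-invariant pseudometric.

### 4.2 Independent Class-Labeled Points

Since $\kappa_*\ge1/2$, the score $\hat s$ withstands a full-radius attack on one member of a pair. When classes recur, each perturbed point can be compared with a clean training point.

**Theorem 2.** *Assume the setting of Theorem 1 and $\ell(0)\ge1$. Suppose that a pair consists of independent draws $(x,y),(x',y')$ from one distribution, that $\tau=1$ exactly when $y=y'$, and that class labels are observed in training. For every $\alpha\in(0,1)$, there is a learner with time and sample size polynomial in $d$, $\xi\Lambda^2\rho^2$ and $1/\alpha$ whose predictor satisfies*

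$$\mathbb E\,\mathrm{err}_1\le3\,\mathrm{opt}+\alpha .$$

The proof is in Appendix B.

### 4.3 Matching Lower Bounds

A *weak $\kappa$-learner* for a family of distributions is a randomized algorithm that runs in time $\mathrm{poly}(d)$ and achieves $\mathbb E\,\mathrm{err}_\kappa\le1/2-1/\mathrm{poly}(d)$ on every member. It may output any predictor that can be evaluated in polynomial time.

A reduction must generate training data without knowing a satisfying assignment. The next lemma makes this possible. A *system* is a list of ordered triples $S_1,\dots,S_J$, each consisting of distinct $\pm1$ variables. A *table* $\psi$ assigns a function $\psi_j:\{\pm1\}^3\to[0,1]$ to each triple.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. For every fixed $\eta>0$, a polynomial-time algorithm maps a Boolean formula $\varphi$ to a system and two polynomial-time samplers. The first samples a table $\psi^+$. The second samples a table $\psi^-$ together with an assignment $w$.*

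1. *Always $\psi^-_j(w_{S_j})=1$ for all $j$.*
2. *If $\varphi$ is satisfiable, the samplers have a coupling with $\|\psi^+-\psi^-\|_\infty\le\eta$.*
3. *If $\varphi$ is unsatisfiable, then for every possible $\psi^+$ and every assignment $w'$, at least $c_0J$ indices $j$ have $\psi^+_j(w'_{S_j})=0$.*

*The number $J$ may be any prescribed even integer above a polynomial in $|\varphi|$. Table entries lie in a finite set depending only on $\eta$.*

The proof is in Appendix C. We encode these systems geometrically in two settings.

- **(a)** The fraction $\kappa\in(\kappa_*,1]$ is arbitrary. The norm is $\|\cdot\|_{1,\infty}$ on matrices with a suitable constant number $R=R(\kappa)$ of rows.
- **(b)** The norm is $\ell_r$ for an arbitrary $r\in(2,\infty]$. The fraction $\kappa=\kappa_r<1$ is a suitable constant.

We say that one distribution *moves to* another if they have a coupling whose difference lies in $\kappa\Theta$.

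**Lemma 3.** *In either setting there are constants $\gamma,\Lambda,C>0$, a constant power of two $q$, and a polynomial-time algorithm as follows. Given formulas $\varphi_{i,a}$ for $(i,a)\in[m]\times[q]$, it outputs a ball $\Theta$ of Euclidean radius at most $C\sqrt d$. It also outputs samplers for distributions $P^+$, $P_c^-$ and $Q_c$ on $[-C,C]^d$, where $c\in[q]^m$ is an input to the sampler. Suppose that, for some $c^*\in[q]^m$, the formula $\varphi_{i,a}$ is unsatisfiable exactly when $a=c_i^*$. Then:*

1. *Every $P_c^-$ moves to $Q_c$, and $P^+$ moves to $Q_{c^*}$.*
2. *Some $M\in\mathcal M$ satisfies $D_M\le1-\gamma$ on $\operatorname{supp}P^++\Theta$. The same $M$ satisfies $D_M\ge1+\gamma$ on $\operatorname{supp}P_c^-+\Theta$ whenever $c$ agrees with $c^*$ in at most $2m/q$ positions.*

The proof is in Appendix D. A robust predictor must accept $Q_{c^*}$ more often than a typical $Q_c$. It thereby reveals enough about $c^*$ to solve satisfiability.

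**Theorem 3.** *For every $\kappa>\kappa_*$ there are constants $R,\gamma,\Lambda,C$ such that the following holds unless NP = RP. Under $(1,\infty)$-norm attacks on matrices with $R$ rows, there is no weak $\kappa$-learner for the $\gamma$-separable pair distributions with $\rho\le C\sqrt d$.*

**Theorem 4.** *For every $r\in(2,\infty]$ there are constants $\kappa_r<1$ and $\gamma,\Lambda,C$ such that the following holds unless NP = RP. Under $\ell_r$ attacks, there is no weak $\kappa_r$-learner for the $\gamma$-separable pair distributions with $\rho\le C\sqrt d$.*

Both theorems are proved in Appendix E.

**Remark 2.** On these distributions, $\mathrm{opt}=0$ for $\ell(t)=\max\{0,1-t/\gamma\}$. Theorem 1 then gives inverse-polynomial error at $\kappa_*$. The worst-case error of efficient learning thus jumps from nearly $0$ to nearly $1/2$ as $\kappa$ passes $\kappa_*$.

**Remark 3.** The threshold is purely computational. The exact adversarial loss is convex and $\xi\rho^2$-Lipschitz in $M$, so subgradient descent with exact attacks attains the rate of Theorem 1 at $\kappa=1$. That procedure is efficient for $\ell_1$ by vertex enumeration and for $\ell_2$ by the trust-region subproblem. Theorem 2 shows that the lower bounds require dependence between the members of a pair.

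## 5 Conclusions

Over all computable attack norms and bounded distributions of labeled pairs, an efficient learner can compete with the best norm-bounded linear metric at exactly $(1+\sqrt5)/4$ of its radius, assuming NP ≠ RP. With independent class-labeled points it can defend the full radius, at a factor three in risk. We have not determined the threshold for an individual $\ell_r$ norm with $r\notin\{1,2\}$. Under the same assumption it lies in $[\kappa_*,1)$ for $r>2$, and we have no hardness result for $1<r<2$. Deep metrics and the optimality of the factor three also remain open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $u=z-(1+\delta)\theta$, so that $z-\theta=u+\delta\theta$. Then

$$\Psi_{M,G}(z,\theta)=D_M(u)+\delta\cdot2u^TM\theta+\delta^2G\le\Phi_{M,G}(u),$$

because $\delta+\delta^2=1$. This is part 1.

By the symmetry of $\Theta$,

$$\max_{z+\Theta}D_M=D_M(z)+\max_{\theta'\in\Theta}\big(2|z^TM\theta'|+D_M(\theta')\big).$$

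Both terms inside the maximum are nonnegative, which gives the first inequality of part 2. The second follows from $G\ge D_M(\theta)$. ∎

**Proof of Theorem 1.** The function $\Phi_{M,G}(u)$ is convex in $u$ and is evaluated by linear optimization over $\Theta$. Hence $\theta_t$ and $s_{M,G}$ are computable in polynomial time, as is the projection onto the parameter set.

As a function of $(M,g)$, the quantity $\Phi_{M,G}(z)$ is a maximum of linear functions. Their gradients are $(zz^T,\rho^2)$ and $(zz^T+z\theta^T+\theta z^T,0)$ for $\theta\in\Theta$. The function $\Psi_{M,G}(z,\theta)$ is linear, with gradient

$$\big((z-\theta)(z-\theta)^T-\delta^2\theta\theta^T,\ \delta^2\rho^2\big).$$

This has squared norm at most $(1+2\delta^4)\rho^4\le2\rho^4$. Thus every $L_t$ is convex and $\sqrt2\,\xi\rho^2$-Lipschitz.

Let $M^*$ attain $\mathrm{opt}$, and put $g^*=\rho^{-2}\max_\Theta D_{M^*}\le\Lambda^2$. The point $(M^*,g^*)$ has norm at most $\sqrt2\Lambda^2$. Projected subgradient descent with step $h$, on any sequence of $n$ convex $K$-Lipschitz functions, has regret at most $D^2/(2h)+hnK^2/2$ against a point at distance $D$ from the start [Zinkevich, 2003]. Therefore

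$$\sum_tL_t(M_t,g_t)\le\sum_tL_t(M^*,g^*)+2\xi\Lambda^2\rho^2\sqrt n. \tag{1}$$

By Lemma 1(2), $L_t(M^*,g^*)$ is at most the adversarial loss of $D_{M^*}$ on example $t$ at the full radius.

Write $s_t,\Phi_t,\Psi_t$ for the functions at $(M_t,G_t)$. For a similar pair,

$$\max_{\theta\in\Theta}s_t(z_t+\kappa_*\theta)\le\Phi_t(z_t).$$

For a dissimilar pair, the identity $\Theta-\Theta=2\Theta$ and Lemma 1(1) give

$$\min_{\theta\in\Theta}s_t(z_t+\kappa_*\theta)=\Phi_t(z_t-2\kappa_*\theta_t)\ge\Psi_t(z_t,\theta_t).$$

In both cases $L_t(M_t,g_t)$ is at least the adversarial loss of $s_t$ on example $t$ at fraction $\kappa_*$. The score $s_t$ is independent of that example. Taking expectations in (1) and dividing by $n$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Put $\beta=\alpha/8$. Apply Theorem 1 to disjoint pairs of training points to obtain $\hat s$ with $\mathbb E\,\mathrm{err}_{\kappa_*}(\hat s)\le\mathrm{opt}+\beta$.

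Draw a fresh sample. For each class $k$ that appears, let the *anchor* $a_k$ be its first point. The anchor *accepts* $\tilde x$ if $\hat s(\tilde x-a_k)\le1$. Define three probabilities:

- $p_k$ is the mass of class $k$.
- $e_k^+$ is the mass of points in class $k$ that have a $\mathcal B$-perturbation rejected by $a_k$.
- $e_k^-$ is the mass of points outside class $k$ that have a $\mathcal B$-perturbation accepted by $a_k$.

Given that it exists, $a_k$ has the conditional law of class $k$. Since $\mathcal B\subseteq\kappa_*\Theta$, summing over the anchored classes gives

$$\mathbb E\sum_kp_k(e_k^++e_k^-)\le\mathrm{opt}+\beta. \tag{2}$$

The event defining $e_k^-$ is decided by convex minimization, so another fresh sample gives estimates $\hat p_k$ and $\hat e_k^-$. With samples of size $\mathrm{poly}(1/\beta)$, the following holds with probability at least $1-\beta$: every class with $p_k\ge\beta$ has an anchor, and all estimates are accurate to within $\beta$. Assume this event.

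Keep class $k$ if $\hat e_k^-+2\beta\le\hat p_k$. Predict "similar" exactly when some kept anchor accepts both points. We charge errors to classes as follows.

- A kept class has $e_k^-\le p_k$. Its similar pairs contribute at most $2p_ke_k^+$. The dissimilar pairs that its anchor can accept contribute at most $2p_ke_k^-+(e_k^-)^2\le3p_ke_k^-$.
- A discarded class has $p_k\le e_k^-+4\beta$. It contributes at most $p_k^2\le p_ke_k^-+4\beta p_k$.
- A class without an anchor contributes at most $p_k^2\le\beta p_k$.

By (2), the expected error is at most $3(\mathrm{opt}+\beta)+4\beta+\beta=3\,\mathrm{opt}+\alpha$. ∎

## Appendix C: Proof of Lemma 2

We use two published results.

**Fact 1** (Label Cover [Arora et al., 1998; Raz, 1998]). For every $\epsilon>0$ there is a polynomial-time map from formulas to bipartite graphs $(U,V,E)$, regular on $U$, with constant-size label sets $\Sigma_U,\Sigma_V$ and maps $f_{uv}:\Sigma_U\to\Sigma_V$ on the edges. If the formula is satisfiable, some labeling has $f_{uv}(l_u)=l_v$ on all edges. Otherwise every labeling satisfies at most an $\epsilon$ fraction of the edges.

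**Fact 2** (PCPs of proximity [Ben-Sasson et al., 2006; Dinur, 2007]). There are an absolute $c_1>0$ and a polynomial-time map from Boolean circuits to 3-CNF formulas on the circuit's inputs and auxiliary variables, with two properties. Every accepted input extends, in polynomial time, to a satisfying assignment. If an input has relative Hamming distance at least $1/80$ from all accepted inputs, each extension of it violates at least a $c_1$ fraction of the clauses.

**Step 1: linear equations.** Fix a prime $p\ge\max\{29,4\pi/\eta\}$ and an integer $K$ with $p\cos^K(\pi/p)\le1/100$. Apply Fact 1 with $\epsilon=1/(3K)$. Let $\mathcal S$ be the set of solutions $e$ over $\mathbb F_p$ of

$$\sum_{l'\in\Sigma_V}e_{v,l'}=1\quad(v\in V),\qquad\sum_{l:f_{uv}(l)=l'}e_{u,l}=e_{v,l'}\quad(uv\in E,\ l'\in\Sigma_V).$$

If $\varphi$ is satisfiable, $\mathcal S$ contains the indicator vector $e^*$ of a perfect labeling. So if $\mathcal S$ is empty, $\varphi$ is unsatisfiable, and we output $\psi^+\equiv0$ and $\psi^-\equiv1$ on any system. Otherwise, let $\mathcal S_0$ be the solution space of the homogeneous equations.

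Suppose that $\varphi$ is unsatisfiable and $e\in\mathcal S$. We claim that $|\operatorname{supp}e_u|>K$ for at least half of the $u\in U$. Label each $v$ by an element of $\operatorname{supp}e_v$, and each $u$ by a uniform element of $\operatorname{supp}e_u$. An edge with $|\operatorname{supp}e_u|\le K$ is then satisfied with probability at least $1/K$. If the claim failed, some labeling would satisfy a fraction at least $1/(2K)>\epsilon$ of the edges.

**Step 2: embedding in circles.** For each $u\in U$ and $A\subseteq\Sigma_U$, take the angle $\frac{2\pi}{p}\sum_{l\in A}e_{u,l}$. Let $a(e)$ list the cosines and sines of all these angles. Repeat all coordinates equally often, so that the length $N_1$ of $a(e)$ is at least the bit length of $e$.

If $\varphi$ is satisfiable, adding $e^*$ changes each angle by $0$ or $2\pi/p$. Hence

$$\|a(e+e^*)-a(e)\|_\infty\le2\pi/p. \tag{3}$$

If $\varphi$ is unsatisfiable, we claim that for all $e^+\in\mathcal S_0$ and $e^-\in\mathcal S$,

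$$\operatorname{sign}(a_i(e^-))\,a_i(e^+)\le-1/2\quad\text{for at least }N_1/20\text{ indices }i. \tag{4}$$

Indeed, $e=e^--e^+$ lies in $\mathcal S$. Fix $u$ with $|\operatorname{supp}e_u|>K$. For uniform $A$, every nontrivial Fourier coefficient of $\sum_{l\in A}e_{u,l}$ has modulus at most $\cos^K(\pi/p)$. This sum is therefore within total variation distance $1/100$ of uniform. So the angles of $e^+$ and $e^-$ are at least $3\pi/4$ apart with probability at least $1/4-1/p-1/100\ge1/5$.

The sign vector of a point on the unit circle makes an angle of at most $\pi/4$ with that point. For such an $A$, the two products in (4) therefore have a nonpositive sum. One of them has modulus at least $1/\sqrt2$, so one of them is at most $-1/\sqrt2$. The fraction of such indices is at least $\frac12\cdot\frac15\cdot\frac12$, which proves (4).

**Step 3: the system.** Apply Fact 2 to the circuit that accepts $(y,e)$ when $e\in\mathcal S$ and $y=\operatorname{sign}a(e)$. For $a\in[-1,1]^{N_1}$, define a table $\psi^a$ with two kinds of constraints.

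- Each clause has value $1$ when satisfied and $0$ otherwise.
- Each variable $y_i$ has a constraint of value $\min\{1,\max\{0,1+2y_ia_i\}\}$.

Pad the constraints to three distinct variables with dummy variables. Fill $J/2$ positions by cycling through the first kind, and $J/2$ by cycling through the second.

The first sampler outputs $\psi^{a(e^+)}$ for uniform $e^+\in\mathcal S_0$. The second draws uniform $e^-\in\mathcal S$. It outputs $\psi^{a(e^-)}$ and the satisfying extension $w$ of $(\operatorname{sign}a(e^-),e^-)$.

Part 1 is immediate. Part 2 follows from (3) with the coupling $e^-=e^++e^*$.

For part 3, let $y$ be the corresponding part of $w'$. If $y$ differs from every $\operatorname{sign}a(e^-)$ in at least $N_1/40$ places, then the circuit input is $1/80$-far from all accepted inputs. A $c_1$ fraction of the clauses then has value zero. Otherwise, (4) shows that at least $N_1/40$ constraints of the second kind have value zero. Cycling reduces a fraction by a factor of at most two, so $c_0=\frac14\min\{c_1,1/40\}$ works. This constant does not depend on $\eta$. ∎

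## Appendix D: Proof of Lemma 3

Apply Lemma 2 to all $mq$ formulas with a common $J$. The constant $\eta$ is chosen last, and no earlier constant depends on $\eta$, $J$ or $m$.

Each system receives a block of $N_0$ coordinates. In each setting we will define:

- an encoding $\chi(w)\in[-1,1]^{N_0}$ of assignments;
- an encoding $b(\psi)\in[-3,1]^{N_0}$ of tables, 1-Lipschitz in the supremum norm;
- a function
$$F(\theta,b)=\frac1{N_0}\Big(\theta^TA\theta+R\,\langle b,\theta+o\mathbf 1\rangle\Big),$$
where $A\succeq0$ has bounded operator norm, $R$ is a constant, and $o\in\{0,1\}$.

Put $N=mqN_0$, and write $\|\theta\|=\|\theta\|_2/\sqrt N$ on $\mathbb R^N$. Call the blocks $(i,c_i^*)$ *special*, and let $\bar F$ be the average of $F$ over them. For a constant $L\ge0$, set

$$H(\theta,b)=L\|\theta\|^2+\bar F(\theta,b).$$

We use two kinds of random vectors, with independent blocks.

- A *positive* vector $b$ has $b(\psi^+)$ in every block.
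- A pair $(\chi,b)$ *of type $c$* has $(\chi(w),b(\psi^-))$ in every block, with one exception. In the blocks $(i,c_i)$, the table $\psi^-$ is replaced by an independent $\psi^+$.

Call $c$ *typical* if it agrees with $c^*$ in at most $2m/q$ positions. We will find a set $\Theta_0\subseteq\{\|\theta\|\le1\}$ and constants $0<\kappa_0<\kappa$ and $v_0,g_0>0$ such that, for all $\theta\in\Theta_0$,

$$\begin{aligned}H(\theta,b)&\le v_0-g_0&&\text{for every positive }b,\\ H(2\kappa_0\chi+\theta,b)&\ge v_0+g_0&&\text{for every }(\chi,b)\text{ of typical type.}\end{aligned}\tag{5}$$

### D.1 Proof of (5) in Setting (a)

Fix $\kappa_0\in(\kappa_*,\kappa)$ and put $t=2\kappa_0-1$. Then $t>\delta$, so $t+t^2>1$. Take $L=0$ and $o=0$.

A table $\psi$ defines a two-prover game. The first prover receives a uniform $j$ and assigns values to $S_j$. The second receives a uniform variable of $S_j$ and assigns it a value. They win if they agree and the first answer has $\psi_j>0$. For $\psi^+$ in a special block, Lemma 2(3) bounds the game's value by $1-c_0/3$.

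We use the parallel repetition theorem [Raz, 1998]: for fixed answer sets and value at most $1-c$, the $k$-fold repetition has value at most $(1-c')^k$, where $c'>0$ depends only on $c$ and the sizes of the answer sets. Denote the resulting bound by $\epsilon_k$.

In the repeated game, write $u\in[J]^k$ and $v$ for the two questions. The first prover has $R=8^k$ answers $\sigma$. A block has coordinates $\theta_{u,\sigma}$, arranged in one column $\theta_u$ for each $u$. Let $\Theta_0$ be the set on which every column has $\ell_1$-norm at most one.

Let $\chi(w)_u$ be the indicator vector of the answer given by $w$, and let $b(\psi)_{u,\sigma}=\min_{i\le k}\psi_{u_i}(\sigma_i)$. Let $\Pi_{uv}\theta_u$ be the vector indexed by the second prover's answers, whose entry at an answer is the sum of $\theta_{u,\sigma}$ over all $\sigma$ that agree with it. Define

$$\Gamma(\theta)=\mathbb E_v\big\|\mathbb E_{u|v}\Pi_{uv}\theta_u\big\|_2^2,\qquad F(\theta,b)=\Gamma(\theta)+\mathbb E_u\langle b_u,\theta_u\rangle.$$

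Jensen's inequality gives $\Gamma(\theta)\le\mathbb E_u\|\theta_u\|_1^2$. In particular, $\|A\|_{\rm op}\le R^2$.

*Upper bound.* Consider a special block with table $\psi^+$. Write $\theta=\theta'+\theta''$, where $\theta'$ is supported on $\{b>0\}$ and $\theta''$ on $\{b=0\}$. Put $\lambda=\mathbb E_u\|\theta_u''\|_1$. The linear term of $F$ is at most $1-\lambda$, and $\Gamma(\theta'')\le\lambda$.

The vectors $f_v=\mathbb E_{u|v}\Pi_{uv}|\theta_u'|$ are nonnegative and have $\ell_1$-norm at most one. Hence $\Gamma(\theta')\le\mathbb E_v\|f_v\|_2^2\le\mathbb E_v\|f_v\|_\infty$. Let the first prover answer $\sigma$ with probability at least $|\theta'_{u,\sigma}|$, and let the second answer with the position of a largest entry of $f_v$. They win with probability at least $\mathbb E_v\|f_v\|_\infty$. Thus $\Gamma(\theta')\le\epsilon_k$. Since $\sqrt\Gamma$ is a seminorm,

$$F(\theta,b)\le1-\lambda+(\sqrt\lambda+\sqrt{\epsilon_k})^2\le1+3\sqrt{\epsilon_k}.$$

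*Lower bound.* Let $\vartheta=(1+t)\chi(w)+\theta$. The entry of $\Pi_{uv}\vartheta_u$ at the answer given by $w$ is at least $t$. Hence $\Gamma(\vartheta)\ge t^2$. With the table $\psi^-$, the linear term is at least $t$, by Lemma 2(1). With any table it is at least $-1$. For a typical type, therefore,

$$H(2\kappa_0\chi+\theta,b)\ge(1-2/q)(t+t^2)-2/q.$$

For large constants $k$ and $q$ this exceeds $1+3\sqrt{\epsilon_k}$, which proves (5).

### D.2 Proof of (5) in Setting (b)

Take $R=11$, $o=1$ and $\Theta_0=\{\theta:\|\theta\|_r\le N^{1/r}\}$. Each triple $j$ has eight pattern coordinates $\theta_{j,\sigma}$, for $\sigma\in\{\pm1\}^3$, and one occurrence coordinate for each of its three variables. Let $\bar\theta_{j,l}$ be the average of all occurrence coordinates, in the block, of the $l$-th variable of $S_j$.

Set $b(\psi)_{j,\sigma}=\psi_j(\sigma)-3$, and set $b=0$ on occurrence coordinates. Define

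$$F(\theta,b)=\mathbb E_j\sum_\sigma\Big[\frac12\sum_{l=1}^3(\theta_{j,\sigma}+\sigma_l\bar\theta_{j,l})^2+b_{j,\sigma}(\theta_{j,\sigma}+1)\Big].$$

Averaging is an orthogonal projection, so $\|A\|_{\rm op}\le88$. The sign vector $\chi(w)$ equals $w$ on occurrence coordinates. It equals $+1$ at $(j,\sigma)$ exactly when $\sigma=w_{S_j}$.

The function $F$ is convex in the pattern coordinates and the averages. Its maximum over $[-1,1]^{N_0}$ is therefore attained where all of these are signs. If the averages form the assignment $w$, expansion gives

$$F=24+\mathbb E_j\sum_\sigma(\theta_{j,\sigma}+1)\big(\psi_j(\sigma)-3+\langle\sigma,w_{S_j}\rangle\big).$$

The last factor equals $\psi_j(\sigma)\ge0$ when $\sigma=w_{S_j}$ and is negative otherwise. For fixed $w$, the maximum is thus attained at $\chi(w)$ and equals $24+2\,\mathbb E_j\psi_j(w_{S_j})$. Consequently:

- For positive $b$, we have $\bar F\le26-2c_0$ on the cube.
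- For $(\chi,b)$ of typical type, we have $\bar F(\chi,b)\ge26-4/q$.

Fix $q\ge8/c_0$. On $\{\|\theta\|\le3\}$, the function $\bar F(\cdot,b)$ is $C_1$-Lipschitz in $\|\cdot\|$, where $C_1$ depends only on $q$.

There is $c_r>0$ such that

$$1-\|\theta\|^2\ge c_r\|\theta-\operatorname{sign}\theta\|^2\qquad(\theta\in\Theta_0). \tag{6}$$

For $r=\infty$ this holds coordinatewise with $c_r=1$. For $2<r<\infty$, consider $x^r-1-\frac r2(x^2-1)$ on $x\ge0$. It is positive except at $x=1$, has positive second derivative there, and grows like $x^r$. It is therefore at least a positive multiple of $(x-1)^2$. Averaging over $x=|\theta_i|$ gives (6).

For positive $b$, put $h=\|\theta-\operatorname{sign}\theta\|$. Then

$$H(\theta,b)\le L-Lc_rh^2+26-2c_0+C_1h\le L+26-2c_0+\frac{C_1^2}{4Lc_r}.$$

For a typical type, put $\zeta=\chi+\theta$. Since $\|\theta\|\le1=\|\chi\|$, we have $\langle\chi,\zeta\rangle\ge0$. Hence

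$$H(2\chi+\theta,b)\ge L+L\|\zeta\|^2+26-\frac4q-C_1\|\zeta\|\ge L+26-\frac{c_0}2-\frac{C_1^2}{4L}.$$

For a large constant $L$, the lower bound exceeds the upper bound by at least $c_0$. The function $H$ is $(6L+C_1)$-Lipschitz on $\{\|\theta\|\le3\}$. So a gap of $c_0/2$ remains when $2\chi$ is replaced by $2\kappa_0\chi$, for a constant $\kappa_0<1$ close enough to one. Setting $\kappa_r=(1+\kappa_0)/2$ proves (5).

### D.3 From (5) to a Mahalanobis Metric

We now store $b$ in the data point. For constants $\mu\in(0,1]$ and $T\ge1$, put $C_\mu=4+3/\mu^2$ and

$$\mathrm{enc}(b)=T\left(\frac{b_i}{2\mu},\ \sqrt{C_\mu+ob_i-\frac{b_i^2}{4\mu^2}}\right)_{i\le N}\in\mathbb R^{2N}.$$

The radicands are at least one, so $\mathrm{enc}$ is Lipschitz in the supremum norm. The three distributions are as follows.

- $P^+$ is the law of $(0,\mathrm{enc}(b))$ for positive $b$.
- $P_c^-$ is the law of $(2\kappa_0\chi,\mathrm{enc}(b))$ for $(\chi,b)$ of type $c$.
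- $Q_c$ is the law of $(\kappa_0\chi,\mathrm{enc}(b))$ for $(\chi,b)$ of type $c$.

In setting (b), let $\Theta$ be the $\ell_r$ ball of radius $N^{1/r}$ in $\mathbb R^{3N}$. In setting (a), give each of the $2N$ new coordinates its own column, padded with zeros that the metric ignores, and let $\Theta$ be the unit ball of $\|\cdot\|_{1,\infty}$.

In both settings, an element of $\Theta$ has its first part in $\Theta_0$, and its $2N$ new coordinates have Euclidean norm at most $\sqrt{3N}$. Since $\kappa_0<\kappa$, there is also a constant $\nu>0$ such that

$$(\pm\kappa_0\chi,\omega)\in\kappa\Theta\qquad\text{whenever }\|\omega\|_\infty\le\nu. \tag{7}$$

*Part 2.* Let $I$ be the set of the $N/q$ coordinates in special blocks. Let $A_*$ be block diagonal, with each special block carrying its matrix $A$ and all other blocks zero. Define the positive semidefinite form

$$D(\theta,y,y')=L\|\theta\|^2+\frac qN\theta^TA_*\theta+\frac{qR}N\sum_{i\in I}\Big[\Big(\mu\theta_i+\frac{y_i}T\Big)^2+\Big(\frac{y_i'}T\Big)^2\Big].$$

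Its trace is bounded by a constant. Expanding the squares gives

$$D(\theta,\mathrm{enc}(b))=H(\theta,b)+RC_\mu+\frac{qR\mu^2}N\sum_{i\in I}\theta_i^2.$$

All arguments in (5) have $\|\cdot\|\le3$. Choose $\mu$ so that $9qR\mu^2\le g_0/4$, which bounds the last term.

An attack on the new coordinates changes $\sqrt D$ by at most $\sqrt{3qR}/T$. The values of $D$ just displayed are bounded independently of $T$. So for a large constant $T$, this attack changes $D$ by at most $g_0/4$. By (5), the form $D_M=D/(v_0+RC_\mu)$ satisfies part 2 with margin $g_0/(2v_0+2RC_\mu)$.

*Part 1.* By (7), $P_c^-$ moves to $Q_c$. Now choose $\eta$ so that changing $b$ by at most $\eta$ changes $\mathrm{enc}(b)$ by at most $\nu/2$, both in the supremum norm. Couple $P^+$ and $Q_{c^*}$ block by block. In a nonspecial block the formula is satisfiable, so use the coupling of Lemma 2(2). In a special block, use the same $\psi^+$ on both sides and draw $w$ independently. By (7), $P^+$ moves to $Q_{c^*}$.

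Finally, the data coordinates take values in a fixed finite set, and the required inequalities hold with constant slack. These values can therefore be replaced by rationals, at the cost of halving the margin. ∎

## Appendix E: Proofs of Theorems 3 and 4

The adversarial error is nondecreasing in $\kappa$, so in Theorem 3 we may assume $\kappa\le1$. Take the constants from Lemma 3, enlarging $C$ as needed, and suppose that a weak $\kappa$-learner exists.

By the theorem of Valiant and Vazirani (1986), NP = RP follows if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable formula. Let $\varphi$ have the unique solution $w^*$.

**Parameters.** Suppose that $m\le|\varphi|$. Identify $[q]^m$ with $\mathbb F_2^{m\log_2q}$, and let $h:\mathbb F_2^j\to[q]^m$ be an affine map on prefixes of length $j$. Define

$$\varphi_{i,a}(w)=\varphi(w)\wedge\big[h(w_{\le j})_i\ne a\big].$$

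These formulas satisfy the hypothesis of Lemma 3 with $c^*=h(w^*_{\le j})$. The resulting dimension is bounded by a fixed polynomial in $|\varphi|$. Hence some $n=|\varphi|^{O(1)}$, independent of $m$, $j$ and $h$, bounds the learner's time, sample size and inverse advantage.

Set $m=\lceil q^2\ln(4n)\rceil$. This is at most $|\varphi|$ for large formulas, and $q^m$ is polynomial in $|\varphi|$.

**Excluding one hash value.** Define $\mathcal P$ as follows. Draw $\tau$ uniformly. If $\tau=1$, draw $z\sim P^+$. Otherwise draw $c$ uniformly and $z\sim P_c^-$. Output $(z/2,-z/2,\tau)$. This distribution can be sampled without knowing $w^*$.

By Hoeffding's inequality, $c$ agrees with $c^*$ in more than $2m/q$ positions with probability at most $e^{-2m/q^2}\le1/(16n^2)$. Conditioning on the complement gives a $\gamma$-separable distribution, by Lemma 3(2). So the learner, trained and tested on $\mathcal P$, has expected adversarial error at most

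$$\frac12-\frac1n+\frac{n+1}{16n^2}\le\frac12-\frac1{2n}.$$

Let $p(c)$ be the probability that a predictor trained on $\mathcal P$ answers "similar" on $(z/2,-z/2)$, for an independent $z\sim Q_c$. A displacement $\theta\in\kappa\Theta$ of $z$ is realized by perturbing the two points by $\pm\theta/2\in\kappa\mathcal B$. Lemma 3(1) therefore gives

$$\frac12\big(1-p(c^*)\big)+\frac12\,\mathbb E_c\,p(c)\le\frac12-\frac1{2n}.$$

Thus $p(c^*)\ge\min_cp(c)+1/n$. By repeated training, estimate all $q^m$ values $p(c)$ to within $1/(3n)$, with exponentially small failure probability. A value $\hat c$ with the smallest estimate then differs from $c^*$.

**Finding the solution.** Maintain a list $\mathcal L$ of distinct prefixes of length $j$ that contains $w^*_{\le j}$, starting from the empty prefix.

While $|\mathcal L|\ge2q^{2m}$, draw a uniform affine map $h$. Its values are pairwise independent. By Chebyshev's inequality, a given $c$ is missed by $h(\mathcal L)$ with probability at most $q^m/|\mathcal L|$. So $h(\mathcal L)=[q]^m$ with probability at least $1/2$, and we redraw until this holds. Compute $\hat c$ as above and delete the prefixes that $h$ maps to $\hat c$. This removes at least one prefix and keeps $w^*_{\le j}$.

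Once $|\mathcal L|<2q^{2m}$, extend every prefix by both values of the next bit, and repeat. The list always has fewer than $4q^{2m}$ elements, so there are polynomially many deletion rounds. At the end, test each remaining assignment against $\varphi$. This finds $w^*$ in polynomial time with high probability, and hence NP = RP. ∎

## References

[Ailon et al., 2008] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[Applebaum et al., 2008] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. *FOCS*, 2008.

[Arora et al., 1997] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 1997.

[Arora et al., 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

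[Ashtiani et al., 2023] H. Ashtiani, V. Pathak, and R. Urner. Adversarially robust learning with tolerance. *ALT*, 2023.

[Awasthi et al., 2019] P. Awasthi, A. Dutta, and A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. *NeurIPS*, 2019.

[Ben-Sasson et al., 2006] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

[Bhaskara and Vijayaraghavan, 2011] A. Bhaskara and A. Vijayaraghavan. Approximating matrix $p$-norms. *SODA*, 2011.

[Brieden, 2002] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 2002.

[Bubeck et al., 2019] S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

[Carr et al., 2000] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

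[Chen et al., 2018] S. Chen, C. Gong, J. Yang, X. Li, Y. Wei, and J. Li. Adversarial metric learning. *IJCAI*, 2018.

[Degwekar et al., 2019] A. Degwekar, P. Nakkiran, and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[Dinur and Steurer, 2014] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[Grötschel et al., 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hanneke and Shaeiri, 2026] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[Lange et al., 2026] J. Lange, C. Marcussen, and A. Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.

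[Micciancio and Vadhan, 2003] D. Micciancio and S. Vadhan. Statistical zero-knowledge proofs with efficient provers: lattice problems and more. *CRYPTO*, 2003.

[Montasser et al., 2020] O. Montasser, S. Goel, I. Diakonikolas, and N. Srebro. Efficiently learning adversarially robust halfspaces with noise. *ICML*, 2020.

[Raz, 1998] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[Sivakumar, 1999] D. Sivakumar. On membership comparable sets. *J. Comput. Syst. Sci.*, 1999.

[Tramèr, 2022] F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

[Valiant and Vazirani, 1986] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

[Wang et al., 2020] L. Wang, X. Liu, J. Yi, Y. Jiang, and C.-J. Hsieh. Provably robust metric learning. *NeurIPS*, 2020.

[Wen et al., 2023] W. Wen, H. Li, H. Chen, R. Wu, L. Wu, and L. Zhu. Generalization bounds for adversarial metric learning. *IJCAI*, 2023.

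[Xiao et al., 2024] J. Xiao, R. Sun, Q. Long, and W. J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.

[Yang et al., 2020] X. Yang, Y. Guo, M. Dong, and J.-H. Xue. Towards certified robustness of distance metric learning. arXiv:2006.05945, 2020.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
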